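# The Cost of Removing the Backward Pass from Quantum Neural ODEs with a Black-Box Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint-state algorithm of Cao, Jin and Liu estimates gradients of a quantum neural ODE by evolving one register backward in time. We study the cost of removing this backward pass when the Hamiltonian contains an unknown time-independent drift of norm at most one. The drift is accessed only through controlled evolution, and cost means worst-case total evolution time. We consider the state-preparation loss at time $T$, with $K$ commuting Pauli-$X$ controls, and estimate its gradient at zero control in the $L_\infty$ norm. For time-independent controls and fixed accuracy, the adjoint circuit costs $\mathcal O(T^3\ln 2K)$. We prove that the best forward-only algorithm costs $\min\{K,e^{\pi T}\}$, up to factors $e^{o(T)}$ and $\ln 2K$. The lower bound allows arbitrarily short pulses, entanglement and unlimited quantum memory. It extends to piecewise constant controls, and already applies to finding any parameter that lowers the loss. We also show that preparing one adjoint state to error $1/T$ by forward evolution costs $e^{(\pi+o(1))T}$. The hard drifts are non-local.

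**Contents.** I. Introduction · II. Background · III. Forward-type and backward-type algorithms · IV. Cost for gradient estimation · V. A hard example · VI. Summary and Outlook · Appendices A–C

## I. Introduction

Classical neural ODEs are trained by solving the dynamics forward in time and an adjoint equation backward in time [2]. Cao, Jin and Liu [1] carried this method over to quantum neural ODEs (QNODEs). Their circuit evolves the state forward in one register, evolves an adjoint state backward in another, and joins the two by a controlled swap. It is a backward-type alternative to the forward-type algorithms built on the parameter-shift rule [3–5]. For $K$ control Hamiltonians and terminal time $T$, they show that $\widetilde{\mathcal O}((TK/\delta)^2)$ measurements, apart from a quadrature term, give the gradient to $L_\infty$ error $\delta$.

An analog device may have a drift that is unknown and whose sign cannot be flipped. This raises two questions about how far their algorithm can be improved. Can the backward pass be eliminated? Does it give an advantage that no forward-type algorithm can match? In continuous time the answers are not obvious, because a superposition of forward evolutions can imitate backward evolution with small probability [6].

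We answer both questions for the state-preparation loss at zero control, with commuting Pauli-$X$ controls and a worst-case black-box drift that is time-independent and has norm at most one.

- **(A sharp crossover):** For time-independent controls and fixed $\delta$, the forward-only cost is $\min\{K,e^{\pi T}\}$, up to factors $e^{o(T)}$ and $\ln 2K$. Thus the crossover occurs at $T\sim\pi^{-1}\ln K$.
- **(The adjoint state):** Preparing one adjoint state to error $1/T$ takes forward time $e^{(\pi+o(1))T}$. The upper bound is independent of the dimension.
- **(Training):** For $M$ piecewise constant parameters, small $\Delta$ and $T$ above a logarithmic threshold, forward-only training to accuracy $\Delta$ costs $\Omega(MT/\Delta)$. No Polyak–Łojasiewicz condition is imposed here.

**Table I.** Evolution time for gradient estimation with time-independent controls. Here $\gamma\in(0,1]$ is fixed, $T$ is large and $\delta/T$ is small. Constants depend on $\gamma$.

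| Access | Upper bound | Lower bound |
|---|---|---|
| Forward and backward | $T^3\delta^{-2}\ln 2K$ | not studied here |
| Forward, $KT^3\delta^{-2}\le e^{(\pi-\gamma)T}$ | $KT^3\delta^{-2}\ln 2K$ | $KT^3\delta^{-2}$ |
| Forward, otherwise | $(T/\delta)^Ce^{(\pi+\gamma)T}\ln 2K$ | $e^{(\pi-\gamma)T}$ |

Earlier lower bounds for gradients concern other resources. Gilyén, Arunachalam and Wiebe [7] obtain square-root scaling in the number of parameters for oracles that can be inverted. Abbas et al. [8] rule out backpropagation scaling for single-copy measurements of an unknown input state.

The closest work concerns the power of inverses. With discrete queries, inverses are known to help in permutation inversion [10] and in amplitude amplification and estimation [11], and approximate inversion has a dimension-dependent cost [12]. Escudero Gutiérrez, Lee and Zur [13] and Allen et al. [14] recently showed, in continuous time, that forward evolution cannot reach the Heisenberg limit for several testing and estimation problems. For another problem, short forward pulses do retain a quadratic speedup [15]. We study the joint dependence on the number of parameters and on the duration to be reversed. To our knowledge, neither the crossover nor the exponent $\pi$ was known.

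Our upper bound implements the idea of [6] with a Carleman formula [22] and a linear combination of unitaries [21]. Our lower bound uses a recording oracle in the style of [18, 19], random eigenvalues in the spirit of [11], and the averaging argument of analog search [20]. The main new step is to turn a commutator identity of Kato [16, 17] into a quantity that every forward-type algorithm can increase only exponentially slowly.

Sections II and III give the background and the model. Section IV states the results, and Section V constructs the hard example. The proofs are in the appendices.

## II. Background

### A. Basic notation

We write $\|\cdot\|$ for the Hilbert-space and operator norms, and $A\preceq B$ when $B-A$ is positive semidefinite. The Pauli matrices are $\sigma_X,\sigma_Y,\sigma_Z$. On $L^2(\mathbb R)$, the quadratures are $\hat x$ and $\hat p=-i\,d/dx$. The positive constants $c,C$ depend only on a fixed $\gamma\in(0,1]$ and may change from line to line.

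### B. Revisiting the adjoint circuit

Let $\rho(t,\theta)$ evolve from $\rho_0$ under

$$H(t,\theta)=H_0+\sum_{k=1}^Kf_k(t,\theta)H_k,\qquad \mathcal L_\theta=1-\operatorname{tr}\big(\sigma\rho(T,\theta)\big).$$

At zero control, the state and the adjoint state are

$$\rho(s)=e^{-iH_0s}\rho_0e^{iH_0s},\qquad a(s)=e^{iH_0(T-s)}\sigma e^{-iH_0(T-s)}.$$

Let $\eta(s)$ be the result of applying a controlled swap to $|+\rangle\langle+|\otimes a(s)\otimes\rho(s)$. By [1, Lemma 2 and Theorem 3], the derivative of the loss with respect to $f_k(s)$ is

$$G_k(s)=i\operatorname{tr}\big(a(s)[H_k,\rho(s)]\big)=-2\operatorname{tr}\big((\sigma_Y\otimes H_k\otimes\mathbf 1)\,\eta(s)\big).\tag{1}$$

Backward evolution enters only through the preparation of $a(s)$.

## III. Forward-type and backward-type algorithms

**Assumption 1.** The system consists of a control register, a flag qubit and a work register of $q$ qubits.

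1. The operators $H_1,\dots,H_K$ are distinct non-identity tensor products of $\sigma_X$ and $\mathbf 1$ on the control register.
2. The interval $[0,T]$ is divided into $N_t$ windows $I_1,\dots,I_{N_t}$ of width $w=T/N_t\ge1$. On $I_n$ we set $f_k=\theta_{k,n}$, giving $M=KN_t$ parameters.
3. The initial state is the all-zero state $|0\rangle$. The target is $|\sigma\rangle=(|0\rangle+i|e\rangle)/\sqrt2$, where $|e\rangle$ is $|0\rangle$ with the flag flipped.
4. The drift $H_0$ is an unknown time-independent Hermitian operator with $\|H_0\|\le1$.

Transverse fields on $K$ qubits are one choice of controls. The cases $N_t=1$ and $N_t>1$ are the time-independent and quantum ResNet parameterisations of [1]. At $\theta=0$,

$$\partial_{\theta_{k,n}}\mathcal L=\int_{I_n}G_k(s)\,ds.\tag{2}$$

**Definition 2.** An *algorithm* is a finite sequence of drift-independent unitaries and queries $\exp(-it_l\,\Pi\otimes H_0)$, followed by a measurement. Here $\Pi=|1\rangle\langle1|$ acts on an ancilla, and the workspace is unrestricted. The *cost* is $\sum_l|t_l|$. The algorithm is *forward-type* if every $t_l\ge0$.

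This covers entangled copies of the system and quantum memory. Adaptive choices are covered by deferring measurements and using $\Pi$ on a fine time grid. By the Trotter formula, evolution under any $H(t,\theta)$ can be approximated arbitrarily well at a cost equal to its duration.

**Definition 3.** We consider three tasks.

- *Gradient estimation:* for every drift, output $\nabla\mathcal L_0$ to $L_\infty$ error $\delta$, with probability at least $2/3$.
- *Descent:* for every drift with $\|\nabla\mathcal L_0\|_\infty\ge3\delta$, output some $\theta$ with $\mathcal L_\theta<\mathcal L_0$, with probability at least $2/3$.
- *Adjoint preparation:* for every drift, prepare $a(0)$ to trace distance $\varepsilon$.

Let $Q_{\rm fwd}$ and $Q_{\rm bwd}$ be the optimal costs of gradient estimation by forward-type and by unrestricted algorithms, in the worst case over $q$. Let $Q_{\rm adj}(T,\varepsilon)$ be the optimal forward-type cost of adjoint preparation, in the worst case over all register sizes.

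## IV. Cost for gradient estimation

### A. Two baselines

**Proposition 4.** *Under Assumption 1, for $0<\delta\le w$,*

$$Q_{\rm bwd}=\mathcal O\Big(\frac{N_tTw^2}{\delta^2}\ln 2M\Big),\qquad Q_{\rm fwd}=\mathcal O\Big(\frac{MTw^2}{\delta^2}\ln 2M\Big).$$

*Proof.* See Appendix A.1. ∎

The first bound uses the circuit of [1] and measures commuting generators together, a saving also exploited in [9]. The second is the stochastic parameter-shift rule [4, 5].

### B. Gradient estimation without the backward pass

**Theorem 5 (Forward-type cost).** *For every $\gamma\in(0,1]$ there are $c,C>0$ such that, under Assumption 1, for $T\ge C$ and $0<\delta\le cw$,*

$$c\min\Big\{\frac{MTw^2}{\delta^2},\ e^{(\pi-\gamma)T}\Big\}\ \le\ Q_{\rm fwd}\ \le\ C\ln(2M)\min\Big\{\frac{MTw^2}{\delta^2},\ \Big(\frac w\delta\Big)^Ce^{(\pi+\gamma)T}\Big\}.$$

*The lower bound holds for every $q\ge C\ln(KTw/\delta)$, and it also holds for the descent task.*

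*Proof.* See Appendices A.2 and C.3. ∎

**Corollary 6.** *Under Assumption 1 with $N_t=1$, fix $\delta,\alpha>0$ and let $K=\lceil e^{\alpha T}\rceil$. Then*

$$\lim_{T\to\infty}\frac{\ln Q_{\rm fwd}}T=\min\{\alpha,\pi\},\qquad\text{whereas}\qquad Q_{\rm bwd}=\mathcal O(T^4).$$

*Proof.* In Theorem 5, let $T\to\infty$ and then $\gamma\to0$. The second statement is Proposition 4. ∎

**Corollary 7.** *Under the conditions of Theorem 5, including the one on $q$, put $\Delta=(\delta/w)^2$. Suppose that, for every drift, a forward-type algorithm outputs $\theta$ with $\mathcal L_\theta\le\inf\mathcal L+\Delta$ with probability at least $2/3$. Then its cost is at least $c\min\{MT/\Delta,\ e^{(\pi-\gamma)T}\}$.*

*Proof.* See Appendix C.3. ∎

### C. Preparing the adjoint state

**Theorem 8 (Cost of one backward pass).** *Under Assumption 1, for every $\gamma\in(0,1]$ there are $c,C>0$ such that, for $T\ge C$ and $0<\varepsilon\le c$,*

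$$e^{(\pi-\gamma)T}\le Q_{\rm adj}(T,\varepsilon)\le\varepsilon^{-C}e^{(\pi+\gamma)T}.$$

*The lower bound already holds on $\mathcal O(T)$ qubits. In particular, $Q_{\rm adj}(T,1/T)=e^{(\pi+o(1))T}$.*

*Proof.* See Appendices A.2 and C.3. ∎

*Discussion on the complexity.* There are two ways to do without time reversal: shift each parameter separately, or run the circuit of [1] with a heralded backward pass. Theorem 5 shows that no other forward-type method improves on the better of the two, up to the stated factors. When $MTw^2/\delta^2\le e^{(\pi-\gamma)T}$, its bounds agree up to $\ln 2M$, and the backward pass saves a factor $\Omega(K/\ln 2M)$. Outside that range, the exponents agree provided $w/\delta$ and $\ln 2M$ are $e^{o(T)}$.

Corollary 7 supports the suggestion in [1] that training costs may have to grow linearly in $M$. It does so for forward-type algorithms only, and does not establish tightness under the Polyak–Łojasiewicz assumption used there.

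## V. A hard example

The example is a waveguide in which all waves move to the right. The state $|e\rangle$ is attached at the origin. The controls excite one of $\Omega(M)$ *ports*, and one unknown port leaks weakly into the waveguide far to the left. Running backward from $|e\rangle$ leads towards that port. A forward-type algorithm must either try the ports or send a wave against the flow.

**Example 9 (One-way waveguide).** Put

$$\beta=\frac\gamma{4\pi},\qquad\vartheta=1-\beta,\qquad d=\vartheta(1-3\beta)T,$$

so that $e^{-\pi d}\le e^{-(\pi-\gamma)T}$.

*Part (i): The clock.* Let $L=\lfloor N_t/7\rfloor$. On a $(2L+1)$-dimensional subspace of the work register, choose $h_c$ with eigenvalues $2\pi l/T$, $|l|\le L$, so that the zero state is the uniform superposition of its eigenvectors. Then $\|h_c\|<1$, and $\chi(s)=e^{-ih_cs}|0\rangle$ satisfies $\chi(T)=|0\rangle$ and

$$\langle\chi(s')|\chi(s)\rangle=\frac1{2L+1}\sum_{|l|\le L}\cos\frac{2\pi l(s-s')}T .$$

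This overlap is at least $1/2$ when $|s-s'|\le w$. The states at the times $s_l=lT/(2L+1)$, $0\le l\le2L$, are orthonormal. We let $h_c$ act only when the control register and the flag are zero.

*Part (ii): The ports.* For $j=(k,l)$ with $s_l\le\beta T$, put $|j\rangle=H_k|0\rangle\otimes|0\rangle\otimes\chi(s_l)$. These are $J\ge\beta M/7$ orthonormal vectors.

*Part (iii): The waveguide.* Let $\mathbb C^D$ be the span of the basis states $|0\rangle|1\rangle|\ell\rangle$, $1\le\ell\le D$. Let $E$ be its orthogonal complement, which contains the clock, the ports and $|e\rangle$. For now, replace $\mathbb C^D$ by $B=L^2(\mathbb R)$. Put $b(x)=(2/\pi)^{1/4}e^{-x^2}$ and $v(x)=b(x+d)$. On $E\oplus B$, define

$$\begin{aligned}h_\circ&=h_c+\sum_j\omega_j|j\rangle\langle j|+\vartheta\tanh\hat p+g\big(|b\rangle\langle e|+|e\rangle\langle b|\big),\\ h_{j,\pm}&=h_\circ\pm\lambda\big(|v\rangle\langle j|+|j\rangle\langle v|\big),\end{aligned}\tag{3}$$

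where, for a small constant $\kappa>0$,

$$|\omega_j|\le\frac\kappa T,\qquad g=\sqrt{\frac\kappa T},\qquad\lambda=\frac{4\delta}{\beta^2w\sqrt{\kappa T}}.$$

Appendix C chooses the energies $\omega_j$ at random and embeds a finite part of $B$ randomly into $\mathbb C^D$. The argument rests on two lemmas. The first gives a large gradient.

**Lemma 10.** *One can choose $\kappa$ and $C$, depending only on $\gamma$, so that the following holds for $T\ge C$ and $\delta\le\beta^2\kappa w/4$. The operators in (3) have norm at most one. If $j=(k,l)$, $s_l\in I_n$ and $r(t)=\langle e|e^{-ih_{j,\pm}t}|j\rangle$, then*

$$\Big|\int_{I_n}\operatorname{Re}r(T-s)\,\langle\chi(s_l)|\chi(s)\rangle\,ds\Big|\ge4\delta.\tag{4}$$

*Proof.* See Appendix B.1. ∎

The second limits the flow from right to left.

**Lemma 11 (One-way inequality).** *Under the same conditions, there is a bounded $Z\succeq0$ on $B$, extended by zero on $E$, such that, with $\Gamma=Ce^{-\pi d}$,*

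$$i[h_\circ,Z]\preceq-|v\rangle\langle v|+\Gamma,\qquad i[h_{j,\pm},Z]\preceq-|v\rangle\langle v|+C\lambda^2|j\rangle\langle j|+\Gamma.$$

*Proof.* See Appendix B.2. ∎

Because $Z$ vanishes on $E$, it can be transferred to a register that purifies the random embedding. The algorithm's own operations cannot change its value there.

## VI. Summary and Outlook

In the black-box model of Assumption 1, one backward pass of duration $T$ and error $1/T$ is worth $e^{(\pi+o(1))T}$ units of forward evolution. At fixed accuracy, a forward-only version of the adjoint algorithm of [1] therefore beats the parameter-shift bound polynomially when $T$ is a fixed fraction, less than one, of $\pi^{-1}\ln K$. Beyond that time, the advantage requires time reversal.

The optimal cost remains open when $\delta$ is exponentially small in $T$ and $MTw^2/\delta^2$ exceeds $e^{\pi T}$. So does the trade-off when a limited amount of backward evolution is available. Our hard drifts are non-local, and the lower bounds do not apply to drifts promised to be geometrically local.

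## References

[1] Y. Cao, S. Jin and N. Liu, Quantum neural ordinary and partial differential equations, arXiv:2508.18326.

[2] R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud, Neural ordinary differential equations, NeurIPS (2018).

[3] K. Mitarai, M. Negoro, M. Kitagawa and K. Fujii, Quantum circuit learning, Phys. Rev. A **98**, 032309 (2018).

[4] L. Banchi and G. E. Crooks, Measuring analytic gradients of general quantum evolution with the stochastic parameter shift rule, Quantum **5**, 386 (2021).

[5] J. Leng, Y. Peng, Y.-L. Qiao, M. Lin and X. Wu, Differentiable analog quantum computing for optimization and control, NeurIPS (2022).

[6] Y. Aharonov, J. Anandan, S. Popescu and L. Vaidman, Superpositions of time evolutions of a quantum system and a quantum time-translation machine, Phys. Rev. Lett. **64**, 2965 (1990).

[7] A. Gilyén, S. Arunachalam and N. Wiebe, Optimizing quantum optimization algorithms via faster quantum gradient computation, SODA (2019).

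[8] A. Abbas et al., On quantum backpropagation, information reuse, and cheating measurement collapse, arXiv:2305.13362.

[9] J. Bowles, D. Wierichs and C.-Y. Park, Backpropagation scaling in parameterised quantum circuits, arXiv:2306.14962.

[10] B. Fefferman and S. Kimmel, Quantum vs. classical proofs and subset verification, MFCS (2018).

[11] E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.

[12] K. Chen, N. Yu and Z. Zhang, Approximation does not help in quantum unitary time-reversal, arXiv:2507.05736.

[13] F. Escudero Gutiérrez, J. Lee and S. Zur, Hamiltonian locality testing and certification do not achieve the Heisenberg limit, arXiv:2610.03205.

[14] R. R. Allen, M. C. Caro, Y. Chen, T. Gur and A. Lowe, The power of time reversal in Hamiltonian property testing, arXiv:2610.04996.

[15] E. Wang, J. Carolan and A. M. Childs, On state distinguishing without inverse queries, arXiv:2610.05389.

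[16] T. Kato, Positive commutators $i[f(P),g(Q)]$, J. Funct. Anal. **96**, 117 (1991).

[17] I. Herbst and T. L. Kriete, The Howland–Kato commutator problem, arXiv:1804.05227.

[18] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

[19] F. Ma and H.-Y. Huang, How to construct random unitaries, STOC (2025).

[20] E. Farhi and S. Gutmann, Analog analogue of a digital quantum computation, Phys. Rev. A **57**, 2403 (1998).

[21] A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, Quantum Inf. Comput. **12**, 901 (2012).

[22] L. Aizenberg, *Carleman's Formulas in Complex Analysis* (Kluwer, 1993).

[23] E. M. Stein, *Harmonic Analysis* (Princeton University Press, 1993), Chapter VIII.

## Appendix A: Proofs of the upper bounds in Section IV

### 1. Proof of Proposition 4

Draw $s$ uniformly from $I_n$ and prepare $\eta(s)$, at cost at most $2T$. Measure the commuting observables $\sigma_Y\otimes H_k\otimes\mathbf 1$ together, and multiply the outcomes by $-2w$. By (1) and (2), this gives unbiased estimates of all $K$ derivatives in that window. Hoeffding's inequality and a union bound show that $\mathcal O(w^2\delta^{-2}\ln2M)$ runs per window give error $\delta/4$ with probability $2/3$. Restricting $s$ to a fine grid adds an arbitrarily small bias, since the $G_k$ are uniformly Lipschitz.

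For the forward-type bound, put $R_\pm=e^{\mp i\pi H_k/4}$. Then

$$G_k(s)=\operatorname{tr}\big(a(s)R_-\rho(s)R_-^\dagger\big)-\operatorname{tr}\big(a(s)R_+\rho(s)R_+^\dagger\big).$$

Each term is the probability of finding $\sigma$ after a forward run with $R_\pm$ inserted at time $s$. Apply the same sampling argument to each parameter separately. ∎

### 2. Heralded backward evolution

**Lemma 12.** *For $T\ge1$ and $0<\varepsilon\le1/2$, there is a finite sum $p(x)=\sum_lc_le^{-ixt_l}$ with*

$$\sup_{|x|\le1}|p(x)-e^{ixT}|\le\varepsilon,\qquad0\le t_l\le C\Big(T+\ln\frac1\varepsilon\Big),\qquad\Lambda:=\sum_l|c_l|\le\varepsilon^{-C}e^{(\pi+\gamma)T/2}.$$

*Proof.* Fix $\alpha\in(0,1/2)$ so small that, with $R=1+\alpha$,

$$\frac{R\tan(\pi\alpha/2)}{\alpha(1-\alpha)}\le\frac{\pi+\gamma}2 .$$

For $y>0$, define on the half-plane $\operatorname{Im}z<y$

$$u(z)=\frac i\pi\log\frac{R+z-iy}{R-z+iy}.$$

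Then $0<\operatorname{Re}u<1$, and $\operatorname{Re}u=0$ on the boundary segment $\mathcal C_0=(-R,R)+iy$. The level set $\operatorname{Re}u=\alpha$ is a circular arc $\mathcal C_1$ with the same endpoints. Its lowest point is $i(y-R\tan(\pi\alpha/2))$.

Fix $y$ so small that $\operatorname{Re}u\le\alpha^2$ on $[-1,1]$. This interval then lies inside the contour $\mathcal C_0\cup\mathcal C_1$. For $\nu>0$ and $|x|\le1$, Cauchy's formula gives

$$e^{ixT}=\frac1{2\pi i}\oint_{\mathcal C_0\cup\mathcal C_1}\frac{e^{izT-\nu(u(z)-u(x))}}{z-x}\,dz,$$

since the integrand is bounded near the two corners. The contribution of $\mathcal C_1$ is at most $C\exp\big(TR\tan(\pi\alpha/2)-\nu\alpha(1-\alpha)\big)$. This is at most $\varepsilon/3$ for $\nu=(\pi+\gamma)T/2+C\ln(1/\varepsilon)$.

The contribution $p_0(x)$ of $\mathcal C_0$ extends analytically to $\operatorname{Im}x<y$. It satisfies $|p_0(x)|\le Ce^\nu/(1+|x|)$ for $\operatorname{Im}x\le y/2$. By the Paley–Wiener theorem for the Hardy space of a half-plane,

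$$p_0(x)=\int_0^\infty\varphi(t)e^{-ixt}dt,\qquad\int_0^\infty|\varphi(t)|^2e^{yt}dt\le Ce^{2\nu}.$$

Hence $\int_S^\infty|\varphi|\le Ce^{\nu-yS/2}$ for every $S\ge0$. Discard $t>S=C(T+\ln(1/\varepsilon))$, and move the mass in each cell of a fine grid to its left endpoint. Each step changes $p_0$ by at most $\varepsilon/3$ on $[-1,1]$, and $\Lambda\le Ce^\nu$. ∎

*Upper bound in Theorem 8.* Prepare $\sum_l\sqrt{|c_l|/\Lambda}\,|l\rangle$. Conditioned on $l$, apply $(c_l/|c_l|)e^{-iH_0t_l}$ to $|\sigma\rangle$, and then project the index register onto its initial state. This costs $\max_lt_l$.

The projection succeeds with probability at least $1/(4\Lambda^2)$. It leaves the normalisation of $p(H_0)|\sigma\rangle$, which is within trace distance $\varepsilon$ of $a(0)$. After $\lceil4\Lambda^2\ln(1/\varepsilon)\rceil$ attempts, the total error is at most $2\varepsilon$. Replacing $\gamma,\varepsilon$ by $\gamma/2,\varepsilon/2$ gives the bound. ∎

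*Upper bound in Theorem 5.* Prepare $a(0)$ to error $\varepsilon=\delta/(8w)$, evolve it forward for time $s$, and use it in Appendix A.1. By (1), the added bias is at most $4w\varepsilon=\delta/2$. Therefore

$$Q_{\rm fwd}\le CN_t\frac{w^2}{\delta^2}\ln(2M)\Big[Q_{\rm adj}\Big(T,\frac\delta{8w}\Big)+2T\Big].\tag{A1}$$

Apply the preceding bound with $\gamma/2$, use $N_t\le T$, and combine with Proposition 4. ∎

## Appendix B: Proofs for Section V

### 1. Proof of Lemma 10

The hypothesis on $\delta$ gives $\lambda\le g$. Outside the clock sector, the norms are at most $\vartheta+2g+\kappa/T\le1$ for large $T$. Changing the sign in (3) changes the sign of $r$, so we take the plus sign.

**Step 1: The memory kernels.** The function $\phi=|\hat b|^2$ is the standard normal density. Put

$$P_x(t)=\int_0^t\!\!\int\phi(\xi)e^{ix\xi-i\vartheta s\tanh\xi}\,d\xi\,ds=\int\phi(\xi)\frac{\sin x\xi+\sin(\vartheta t\tanh\xi-x\xi)}{\vartheta\tanh\xi}\,d\xi.$$

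We claim that $|P_x(t)|$ is bounded by an absolute constant. The function $\phi(\xi)/\tanh\xi-\phi(0)\mathbf 1_{\xi<1}/\xi$ is integrable on $(0,\infty)$. It therefore suffices to bound

$$\int_0^1\sin(t\tanh\xi-x\xi)\,\frac{d\xi}\xi$$

uniformly in $t\ge0$ and $x\in\mathbb R$.

Below $\xi_0=\min\{1,t^{-1/3}\}$, replacing $\tanh\xi$ by $\xi$ changes the integral by at most $1/9$ and leaves a bounded sine integral. Above $\xi_0$ we use van der Corput's lemma [23]: if a real phase $S$ has $|S''|\ge\mu$ on an interval, then the integral of $e^{iS}\psi$ is $\mathcal O\big(\mu^{-1/2}(\sup|\psi|+\int|\psi'|)\big)$. On $[R,2R]\cap[\xi_0,1]$, we may take $\mu$ to be a constant multiple of $tR$. That interval contributes $\mathcal O((tR^3)^{-1/2})$. Summing over $R=2^l\xi_0$ proves the claim.

**Step 2: The travel time.** Integrating once more,

$$\int_0^tP_d=t\int\phi(\xi)\frac{\sin(\xi d)}{\vartheta\tanh\xi}\,d\xi+\int\phi(\xi)\frac{\cos(\xi d)-\cos(\vartheta t\tanh\xi-\xi d)}{\vartheta^2\tanh^2\xi}\,d\xi.$$

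Divide by $T$, put $d_0=d/T$, and let $T\to\infty$ with $t/T\to t_0\in[0,1]$. The first term tends to $\pi\phi(0)t_0/\vartheta$ by Dirichlet's integral.

In the second term, substitute $\xi=u/T$. The integrand is then dominated by $C\min\{1,u^{-2}\}$. Since $\int(1-\cos xu)u^{-2}du=\pi|x|$, the limit is $\pi\phi(0)\vartheta^{-2}(|\vartheta t_0-d_0|-d_0)$. By compactness of $[0,1]$, uniformly for $0\le t\le T$,

$$\int_0^tP_d=\frac{\sqrt{2\pi}}\vartheta\big(t-(1-3\beta)T\big)_++o(T).\tag{B1}$$

**Step 3: The amplitudes.** Let $y(t)=\langle j|e^{-ih_{j,+}t}|j\rangle$. Eliminating the waveguide component by Duhamel's formula and integrating in time gives

$$r=-g^2P_0*r-g\lambda P_d*y,\qquad y=1-(i\omega_j+\lambda^2P_0)*y-g\lambda P_{-d}*r,$$

where $*$ is convolution on $[0,t]$. Since $|r|,|y|\le1$, the second equation gives $y=1+\mathcal O(\kappa)$ on $[0,T]$. For small $\kappa$, the first gives $\sup|r|=\mathcal O(g\lambda T)$, and hence

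$$r(t)=-g\lambda\Big[\int_0^tP_d+\mathcal O(\kappa T)\Big].$$

The implied constants are absolute.

The set $I_n\cap[0,2\beta T]$ has length at least $\beta w$. On it, $T-s-(1-3\beta)T\ge\beta T$. The clock overlap lies in $[1/2,1]$ throughout $I_n$. By (B1), the left side of (4) is therefore at least

$$g\lambda Tw\Big[\sqrt{\pi/2}\,\beta^2-\mathcal O(\kappa)-o(1)\Big].$$

For small $\kappa$ and large $T$, this is at least $g\lambda Tw\beta^2=4\delta$. ∎

### 2. Proof of Lemma 11

Let $S_y(x)=\operatorname{sech}(\pi(x-y)/2)$. Kato's rank-one identity [16], in the form of [17, Proposition 3.1], states that

$$i\Big[\tanh\hat p,\ \tanh\frac{\pi(\hat x-y)}2\Big]=\frac12|S_y\rangle\langle S_y|.$$

Put $\varrho(y)=e^{-(y+d)^2}$, and let $Z_0$ be multiplication by

$$Z_0(x)=\int\frac{\varrho(y)\,dy}{1+e^{\pi(x-y)}}.$$

Since $(1+e^{\pi x})^{-1}=\frac12\big(1-\tanh\frac{\pi x}2\big)$,

$$A:=-i[\vartheta\tanh\hat p,Z_0]=\frac\vartheta4\int\varrho(y)|S_y\rangle\langle S_y|\,dy\succeq0.$$

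Also $Z_0(x)\le Ce^{-\pi(x+d)}$, so $\|Z_0b\|\le Ce^{-\pi d}$.

The function $Z_0$ is a Gaussian convolved with a bounded function. It is therefore entire and bounded on horizontal strips. Thus both $u=v$ and $u=Z_0v$ are entire, with $|u(x+iy)|\le C\varrho(x)$ for $|y|\le1$.

Taking Fourier transforms and using $\int S_0(x)e^{-i\xi x}dx=2\operatorname{sech}\xi$ gives

$$u=\frac14\int\big(u(y+i)+u(y-i)\big)S_y\,dy.$$

By Cauchy–Schwarz, there is a constant $C_1$ with $|u\rangle\langle u|\preceq C_1A$ for both choices of $u$.

Since $Z_0$ vanishes on $E$,

$$i[h_{j,\pm},Z_0]=-A+ig\big(|e\rangle\langle Z_0b|-|Z_0b\rangle\langle e|\big)\pm i\lambda\big(|j\rangle\langle Z_0v|-|Z_0v\rangle\langle j|\big).$$

The second term has norm at most $Ce^{-\pi d}$. The third, which is absent for $h_\circ$, is bounded above by

$$\frac1{2C_1}|Z_0v\rangle\langle Z_0v|+2C_1\lambda^2|j\rangle\langle j|\preceq\frac A2+2C_1\lambda^2|j\rangle\langle j|.$$

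Finally $A\succeq|v\rangle\langle v|/C_1$, so $Z=2C_1Z_0$ has the required properties. ∎

## Appendix C: Proofs of the lower bounds in Section IV

Fix a forward-type algorithm of cost $Q$. We first run it on an auxiliary oracle, and then compare that oracle with random finite-dimensional drifts.

### 1. The recording model

Introduce two registers on which the algorithm's own unitaries do not act.

The *energy register* is $L^2(\mathbb R^J)$, with coordinates $\omega_j$. Its initial state is a product of copies of a fixed smooth bump, rescaled to have support in $[-\kappa/T,\kappa/T]$. We now read the $\omega_j$ in (3) as multiplication operators. For $\tau_j=i\,\partial/\partial\omega_j$, the initial state has $\langle|\tau_j|\rangle\le CT$, and

$$i[\omega_j,f(\tau_j)]=f'(\tau_j).\tag{C1}$$

All evolved states below are smooth and compactly supported in $\omega$. They are therefore Schwartz functions of $\tau$, so (C1) holds between them for every Lipschitz $f$.

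The *record* is $\mathcal F=(\mathbb C|\emptyset\rangle\oplus B)^{\otimes D}$, with every cell initially in $|\emptyset\rangle$. Define $V:(E\oplus B)\otimes\mathcal F\to(E\oplus\mathbb C^D)\otimes\mathcal F$ to be the identity on $E\otimes\mathcal F$, and put

$$V(u\otimes\Phi)=\frac1{\sqrt D}\sum_{\ell=1}^D|\ell\rangle\otimes\big(|u\rangle\langle\emptyset|\big)_\ell\Phi,\qquad u\in B.$$

For a bounded Hermitian $X$ on $B$, extended by zero on $E$ and on $|\emptyset\rangle$, let $\mathcal N_X=\sum_\ell X_\ell$. Directly from the definition,

$$\mathcal N_XV=V(\mathcal N_X+X).\tag{C2}$$

Write $\mathcal N=\mathcal N_{\mathbf 1_B}$ for the number of occupied cells. Then $V^\dagger V=1-\mathcal N/D$ on $B\otimes\mathcal F$, so $V$ is a contraction.

The *recording run* for $h$ replaces $H_0$ by $VhV^\dagger$ in every query. Let $\Psi(t)$ be its state after total query time $t$, and put $\Xi(t)=V^\dagger\Pi\Psi(t)$, so that $\|\Xi(t)\|\le1$.

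Suppose that $Y$ acts on the two added registers and that $YV=VY^\sharp$, with $Y$ and $Y^\sharp$ self-adjoint. For the runs with $h$ and $h'$, the Schrödinger equation gives

$$\frac d{dt}\langle\Psi|Y|\Psi'\rangle=i\langle\Xi|\,hY^\sharp-Y^\sharp h'\,|\Xi'\rangle.\tag{C3}$$

The algorithm's unitaries leave $\langle\Psi|Y|\Psi'\rangle$ unchanged, so (C3) can be integrated over $[0,Q]$. This is where the forward-type assumption enters: a backward query would reverse the sign in (C3).

**Lemma 13.** *If $\lambda^2T\le c$ and $\Gamma Q\le1$, there is a port $j$ such that, for both signs,*

$$\big|1-\langle\Psi_\circ(Q)|\Psi_{j,\pm}(Q)\rangle\big|\le C\Big(\lambda\sqrt{T+Q/J}+\sqrt{\Gamma Q}\Big).$$

*Proof.* Write $\|X\|_Q^2=\int_0^Q\|X(t)\|^2dt$, and let $\langle j|\Xi\rangle$ denote the partial inner product. The ports are orthonormal, so some $j$ satisfies

$$\|\langle j|\Xi_\circ\rangle\|_Q^2\le Q/J.\tag{C4}$$

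Fix this $j$ and a sign, and write $h,\Psi,\Xi$ for the corresponding run. Let $f=\min\{1,e^{-\lambda^2\tau_j}\}$. This weight suppresses the branches that have spent much longer than $\lambda^{-2}$ on port $j$.

**Step 1.** Apply (C3) to the run $h_\circ$ with $Y=\mathcal N_Z\succeq0$, whose initial expectation is zero. By (C2) and Lemma 11,

$$\|\langle v|\Xi_\circ\rangle\|_Q^2\le\Gamma Q.\tag{C5}$$

**Step 2.** Apply (C3) to the run $h$ with $Y=\int_{\tau_j}^\infty f^2\succeq0$. By (C1), $i[h,Y]=-f^2|j\rangle\langle j|$. The initial expectation of $Y$ is at most $\frac12\lambda^{-2}+CT\le\lambda^{-2}$. Hence

$$\|f\langle j|\Xi\rangle\|_Q^2\le\lambda^{-2}.\tag{C6}$$

**Step 3.** For the same run, take $Y=f^2\mathcal N_Z\succeq0$, so that $Y^\sharp=f^2(\mathcal N_Z+Z)$. Since $Z$ annihilates every port,

$$i[h,Y^\sharp]=f^2\,i[h,Z]+(f^2)'\,|j\rangle\langle j|\,\mathcal N_Z.$$

The last term is negative semidefinite, because $f$ is non-increasing. The initial expectation of $Y$ is zero. Lemma 11 and (C6) now give

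$$\|f\langle v|\Xi\rangle\|_Q^2\le C+\Gamma Q.\tag{C7}$$

**Step 4.** Apply (C3) between the two runs with $Y=f$. Here

$$i(h_\circ f-fh)=f'|j\rangle\langle j|\mp i\lambda f\big(|v\rangle\langle j|+|j\rangle\langle v|\big),\qquad|f'|\le\lambda^2f.$$

By Cauchy–Schwarz and (C4)–(C7), the total change in $\langle\Psi_\circ|f|\Psi\rangle$ is at most

$$\lambda\sqrt{Q/J}+\sqrt{\Gamma Q}+\lambda\sqrt{Q/J}\,\sqrt{C+\Gamma Q}.$$

**Step 5.** It remains to remove the weight. Apply (C3) to the run $h_\circ$ with $Y=1-f$. Using $0\le1-f\le\min\{1,\lambda^2|\tau_j|\}$ and (C4), we get, for all $t\le Q$,

$$\|(1-f)\Psi_\circ(t)\|^2\le\langle\Psi_\circ(t)|1-f|\Psi_\circ(t)\rangle\le\lambda^2(CT+Q/J).$$

Use this at $t=0$ and $t=Q$, together with Step 4 and $\Psi_\circ(0)=\Psi(0)$. ∎

### 2. Realisation by finite-dimensional drifts

Let $B_l$ be the span of $(\tanh\hat p)^{l'}b$ and $(\tanh\hat p)^{l'}v$ for $0\le l'\le l$, and let $B_{-1}=0$. Fix an integer $n_*$ and an orthonormal basis $u_1,\dots,u_R$ of $B_{n_*}$, where $R\le2n_*+2$. Let $\bar h_\pm$ be the compression of $h_{j,\pm}$ to $E\oplus B_{n_*}$.

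For independent uniform phases $\zeta_{\ell\alpha}$, define

$$Wu_\alpha=\frac1{\sqrt D}\sum_{\ell=1}^D\zeta_{\ell\alpha}|\ell\rangle,\qquad U=W(W^\dagger W)^{-1/2}.$$

For $D\ge R$, the isometry $U$ is defined almost surely. Extend $W$ and $U$ by the identity on $E$. The hard drifts are

$$H_0^\pm(\zeta,\omega)=U\bar h_\pm U^\dagger.$$

Let $\Phi_\pm$ be the final state of the algorithm on these drifts, with the random choice of $(\zeta,\omega)$ purified. The energy register starts as above, and the phase register starts in the constant function.

**Lemma 14.** *Suppose that $n_*\ge C(Q+T+\ln(w/\delta))$ and $D\ge Cn_*^5$. Then every $H_0^\pm(\zeta,\omega)$ has norm at most one, and satisfies $\mathcal L_0=1/2$ and $\|\nabla\mathcal L_0\|_\infty\ge3\delta$. Moreover,*

$$\|\Phi_+-\Phi_-\|\le\|\Psi_{j,+}(Q)-\Psi_{j,-}(Q)\|+\tfrac1{10}.$$

*Proof.* **Step 1: Truncation.** The operator $h_{j,\pm}$ maps $E\oplus B_{l-1}$ into $E\oplus B_l$, and agrees there with $\bar h_\pm$ when $l\le n_*$. Expand every query of the recording run in a power series. After $l$ applications of the generator, all occupied cells lie in $B_{l-1}$.

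The expansions for $h_{j,\pm}$ and $\bar h_\pm$ thus agree through total order $n_*$. Their final states differ by at most $2\sum_{l>n_*}Q^l/l!\le1/40$. Likewise, truncation changes $r(t)$ by at most $2\sum_{l>n_*}T^l/l!\le\delta/w$ for $t\le T$.

**Step 2: The gradient.** The norm bound follows from Lemma 10. At zero control the state is $\psi(s)=|0\rangle|0\rangle\chi(s)$. Hence $\psi(T)=|0\rangle$ and $\mathcal L_0=1/2$.

For $k,n$ as in Lemma 10, the derivative of the final state with respect to $\theta_{k,n}$ is

$$\dot\psi=-i\int_{I_n}e^{-iH_0(T-s)}H_k\psi(s)\,ds.$$

This is orthogonal to $|0\rangle$, so $\partial_{\theta_{k,n}}\mathcal L=\operatorname{Re}\big(i\langle e|\dot\psi\rangle\big)$. The span of $|e\rangle$, $|j\rangle$ and $UB_{n_*}$ is invariant under the drift. The projection of $H_k\psi(s)$ onto it is $\langle\chi(s_l)|\chi(s)\rangle|j\rangle$. The derivative of the loss is therefore the integral in (4) with the truncated $r$, and has modulus at least $4\delta-\delta$.

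**Step 3: Replacing $U$ by $W$.** We have $\|W\|\le\sqrt R$ and $\|W-U\|\le\|W^\dagger W-1\|$. Computing the Hilbert–Schmidt norm gives $\mathbb E\|W^\dagger W-1\|^2\le R^2/D$. Apply Duhamel's formula for each $(\zeta,\omega)$. Replacing the drift by $W\bar h_\pm W^\dagger$ then changes the purified final state by at most $2QR^{3/2}/\sqrt D$.

**Step 4: Replacing $W$ by $V$.** Embed the truncated record isometrically in the phase register. In cell $\ell$, send $|\emptyset\rangle$ to the function $1$ and $u_\alpha$ to the function $\zeta_{\ell\alpha}$. If $\mathcal N_\ell$ is the projection onto cell $\ell$ being occupied, then

$$(W-V)(u_\alpha\otimes\Phi)=\frac1{\sqrt D}\sum_\ell|\ell\rangle\otimes\zeta_{\ell\alpha}\mathcal N_\ell\Phi.$$

Summing over $\alpha$ by Cauchy–Schwarz gives $\|(W-V)X\|\le\sqrt{R/D}\,\|\mathcal N^{1/2}X\|$.

Next, let $X=\sum_\ell|\ell\rangle\otimes X_\ell$ with each $X_\ell$ in the record. The $u_\alpha$ component of $(W^\dagger-V^\dagger)X$ is $D^{-1/2}\sum_\ell\bar\zeta_{\ell\alpha}X'_\ell$, where $X'_\ell$ keeps the monomials of $X_\ell$ that do not contain $\zeta_{\ell\alpha}$. In the $\ell$th summand, the only negative exponent is at $(\ell,\alpha)$. The summands are thus orthogonal, and $\|(W^\dagger-V^\dagger)X\|\le\sqrt{R/D}\,\|X\|$.

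Let $\Psi$ be the state of the truncated recording run. By (C2) and (C3), $\langle\mathcal N\rangle\le2Q$ throughout. Equation (C2) also gives $\|\mathcal N^{1/2}V^\dagger\Psi\|\le\|\mathcal N^{1/2}\Psi\|$. Now write

$$W\bar hW^\dagger-V\bar hV^\dagger=W\bar h(W^\dagger-V^\dagger)+(W-V)\bar hV^\dagger.$$

Since $\bar h$ commutes with $\mathcal N$, this difference applied to $\Psi$ has norm at most $(R+\sqrt{2RQ})/\sqrt D$. By Duhamel's formula, the final states differ by at most $Q$ times this amount.

For $D\ge Cn_*^5$, the errors in Steps 3 and 4 total at most $1/40$ for each sign. Together with Step 1, this proves the lemma. ∎

### 3. Proofs of Theorem 5, Corollary 7 and Theorem 8

*Lower bound for descent.* Suppose that

$$Q\le c\min\{MTw^2/\delta^2,\ e^{(\pi-\gamma)T}\}.$$

Choose $n_*$ and $D$ as small as Lemma 14 permits. Both $D$ and the dimension of the clock are bounded by a polynomial in $KTw/\delta$, so they fit in the work register.

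Recall that $\lambda^2=C\delta^2/(w^2T)$, $J\ge\beta M/7$ and $\Gamma\le Ce^{-(\pi-\gamma)T}$. By decreasing $c$, we can make $\lambda^2T$, $\lambda^2Q/J$ and $\Gamma Q$ as small as we wish. Lemma 13 then gives a port $j$ with $\|\Psi_{j,\pm}(Q)-\Psi_\circ(Q)\|\le1/20$.

By Lemma 14, $\|\Phi_+-\Phi_-\|\le1/5$. Hence the two joint distributions of $(\zeta,\omega)$ and the output $\theta$ have total variation distance at most $1/5$.

Conjugation by $\sigma_Z$ on the flag exchanges $H_0^+(\zeta,\omega)$ and $H_0^-(\zeta,\omega)$. It fixes the controls and the initial state, and it maps $|\sigma\rangle$ to an orthogonal vector. The two fidelities therefore sum to at most one, which gives

$$\mathcal L^+_\theta+\mathcal L^-_\theta\ge1\qquad\text{for every }\theta.$$

Since $\mathcal L_0^\pm=1/2$, no triple $(\zeta,\omega,\theta)$ is successful for both signs. The two success probabilities sum to at most $6/5<4/3$. All these drifts satisfy the promise of the descent task, so the algorithm does not solve it. ∎

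*Lower bound for gradient estimation, and Corollary 7.* The first and second derivatives of the final state in one parameter have norms at most $w$ and $w^2$. Hence $|\partial^2_{\theta_m}\mathcal L|\le4w^2$. If a partial derivative has known sign and modulus at least $\mu$, a step of length $\mu/(4w^2)$ in that coordinate lowers the loss by at least $\mu^2/(8w^2)$.

Assume the promise $\|\nabla\mathcal L_0\|_\infty\ge3\delta$. The largest component of a $\delta$-accurate estimate has modulus at least $2\delta$. The true component has the same sign and modulus at least $\delta$. So gradient estimation solves the descent task at no extra cost.

The promise also gives $\inf\mathcal L\le\mathcal L_0-\frac98\Delta$. So the algorithm in Corollary 7 solves the descent task as well. ∎

*Lower bound in Theorem 8.* Apply the lower bound of Theorem 5 with $\gamma/2$, $N_t=1$, $\delta=cT$ and $K=\lceil e^{\pi T}\rceil$. These controls fit on $\lceil\log_2(K+1)\rceil$ qubits, and $q=\mathcal O(T)$ suffices. The reduction (A1) preserves the register sizes. For $\varepsilon\le c/8$, it gives

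$$ce^{(\pi-\gamma/2)T}\le CT\big(Q_{\rm adj}(T,\varepsilon)+2T\big).$$

For large $T$, this implies $Q_{\rm adj}(T,\varepsilon)\ge e^{(\pi-\gamma)T}$. ∎
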